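# Width Scaling Laws for Memorizing Heavy-tailed Next-token Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Transformer of embedding dimension $d$ can memorize next-token distributions no better than the best logits of rank $d$. We determine the KL error of these logits for languages whose next-token distributions are rearrangements of a given profile on $N$ tokens, both in the worst case and for uniformly random rearrangements. The profile can be any distribution whose tail mass decays at most polynomially, and we assume that $N$ is large and $d\le N^{1-\eta}$. Up to constant factors, the error equals the information left in the profile once it is clipped so that no token holds more than a fraction $\log N/d$ of the clipped mass. For Zipf's law with exponent $\alpha>1$ and $d\ge\log N$, this is $(\log N)^\alpha d^{1-\alpha}$. Any fixed amount of uniform noise lowers the decay exponent from $\alpha-1$ to $1-1/\alpha$. For sparse profiles with fixed uniform noise, when $d=N^{o(1)}$ and the error tends to zero, we also find the leading constant.

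## 1 INTRODUCTION

Dana, Pydi and Chevaleyre (2025) separate two kinds of memorization. In the **association** task each context has one correct next token, and logits of rank 2 are enough. In the **distribution** task each context has a next-token distribution, which must be matched in KL divergence. There, no Transformer of embedding dimension $d$ can beat the best *sequence encoder*: an arbitrary map from contexts to $\mathbb R^d$, followed by a linear unembedding and a softmax.

The error of that encoder is the part of the loss that neither heads, depth nor MLPs can remove. It measures the softmax bottleneck of Yang et al. (2018) in the loss used for training. Dana et al. bound it from above for noisy look-up tables, and describe the general problem as hard. Meanwhile, experiments suggest that the loss of language models is a power of the width (Liu, Liu and Gore, 2025). To prove such a law one needs a lower bound against every unembedding, with no restriction on norms or conditioning.

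We prove such bounds and match them. Throughout, $N$ is large and $d\le N^{1-\eta}$. The contributions are as follows.

1. For every profile with a polynomial tail, one formula gives the optimal error up to constants (Theorem 1). The upper bound holds for every language with that profile. The lower bound holds when tokens are ranked at random in each context.
2. We deduce the scaling law of every Zipf profile, and the effect of noise for exponents above 1 (Corollary 1). Polynomially many random contexts already exhibit these laws (Proposition 2).
3. For sparse profiles with fixed noise, subpolynomial width and vanishing error, we find the exact asymptotics (Theorem 2). A look-up table with $k$ answers per context and noise $\tau$ costs $(1+o(1))\,\tau k\log^2N/(2d)$ in the worst case.

Complete proofs are in the appendix.

## 2 FORMALISM

Write $L=\log N$. Let $U_k\in\mathbb R^N$ be uniform on the first $k$ tokens, and let $u=U_N$. For $x\in\mathbb R_+^N$, $|x|$ is the total mass, $x\wedge t$ has entries $\min(x_i,t)$, and $\sigma x$ is the vector that gives mass $x_i$ to token $\sigma(i)$.

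A *language* $\pi$ is a prior on contexts $t_{1:S}\in[N]^S$, together with a next-token distribution $\pi_{t_{1:S}}$ for each context. Following Dana et al., let
$$d_{KL}(\pi,\mathcal L(N,S,d))=\inf_{W,E}\ \mathbb E_{t_{1:S}}\,\mathrm{KL}\big(\pi_{t_{1:S}}\,\|\,\mathrm{Softmax}(WE(t_{1:S}))\big),$$
where $W\in\mathbb R^{N\times d}$ and $E:[N]^S\to\mathbb R^d$ are arbitrary.

**Definition 1.** A *profile* is a probability vector $p_1\ge\dots\ge p_N$. A language has profile $p$ if each of its next-token distributions is $\sigma p$ for some permutation $\sigma$, its *ranking*. The language is *shuffled* if $\sigma$ is uniform under the prior. We write $\Delta_d(p)$ for the supremum of $d_{KL}(\pi,\mathcal L(N,S,d))$ over all $S$ and all languages with profile $p$.

**Definition 2.** The *information* of $x\in\mathbb R^N_+$ is
$$I(x)=\sum_i x_i\log\frac{Nx_i}{|x|}.$$
For real $K\in[1,N]$, let $t(K)$ be the largest $t\geq 0$ with $|p\wedge t|\ge Kt$. The *clipped profile* is $p^K=p\wedge t(K)$. Its mass is $T(K)=Kt(K)$.

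No token holds more than a fraction $1/K$ of $p^K$. The function $T$ is nonincreasing, from $T(1)=1$ to $T(N)=Np_N$.

**Assumption 1 (polynomial tail).** For a constant $\kappa\in(0,1)$, we have $T(2K)\ge\kappa T(K)$ for all $1\le K\le N/2$.

Every Zipf law satisfies this for some $\kappa$, and so does every profile with $p\ge\kappa u$. With $A=\log_2(1/\kappa)$, the assumption gives
$$T(K')\ge\kappa^{\lceil\log_2(K'/K)\rceil}\,T(K)\ge\kappa\,(K/K')^A\,T(K)\qquad(1\le K\le K'\le N).\tag{1}$$

## 3 THE MEMORIZATION LIMIT AT A GIVEN WIDTH

**Theorem 1.** Let $\kappa,\eta\in(0,1)$. There are $c,C,N_0>0$, depending only on $\kappa$ and $\eta$, with the following property. If $N\ge N_0$, $1\le d\le N^{1-\eta}$ and $p$ satisfies Assumption 1, then
$$c\,I(p^K)\ \le\ \Delta_d(p)\ \le\ C\,I(p^K),\qquad K=\max\Big(1,\frac d{\log N}\Big).$$
The lower bound holds for the shuffled language.

**Remarks 1.**

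- The lower bound applies to every Transformer of embedding dimension $d$, with weights of any size and precision. An output bias counts as one more dimension. The upper bound concerns sequence encoders.
- The formula accounts for two losses. Tokens below the clipping level are not learned. Tokens above it are learned, but each perturbs the other logits, at a cost of order $t(K)\log N$.
- Some tail assumption is needed. For $p=U_k$ and $d=2k$, the logits $j\mapsto-\lambda\prod_{i\le k}(j-\sigma(i))^2$ have error tending to $0$ as $\lambda\to\infty$. Yet $I(p^K)=\log(N/k)$.

Let $z^\alpha$ be the Zipf profile, $z_i^\alpha\propto i^{-\alpha}$ for $i\le N$.

**Corollary 1.** Let $N$ be large and $\log N\le d\le N^{1-\eta}$. The following orders hold, with constants depending on $\eta$ and $\alpha$, or on $\eta$ and $\tau$ in the last row.

| Profile $p$ | Order of $\Delta_d(p)$ |
|---|---|
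| $z^\alpha$, $0<\alpha<1$ | $1$ |
| $z^1$ | $L$ |
| $z^\alpha$, $\alpha>1$ | $L\,(L/d)^{\alpha-1}$ |
| $(1-\tau)z^\alpha+\tau u$, $\alpha>1$, $0\le\tau\le\frac12$ | $L\,(L/d)^{\alpha-1}+L\,(\tau L/d)^{1-1/\alpha}$ |
| $(1-\tau)U_k+\tau u$, $0<\tau<1$, $k\le N^{1-\eta}$ | $L\min(1,kL/d)$ |

### 3.1 Sketch of the Proof

Fix $W$, and let $V$ be its column space. For $x\in\mathbb R^N_+$, the gain over uniform prediction and its average over rankings are
$$g(x)=\sup_{z\in V}\Big[\langle x,z\rangle-|x|\log\Big(\frac1N\sum_je^{z_j}\Big)\Big],\qquad G(x)=\mathbb E_\sigma\, g(\sigma x).$$
The best error of $W$ on the shuffled language is $\ell(W)=I(p)-G(p)$. The first step shows that a model that fits $p$ also fits the clipped profile, once its logits are scaled down.

**Lemma 1.** Let $0<t\le1$, $x=p\wedge t$, $\Theta=Nt/|x|$ and $s=\log\Theta/\log(N/|x|)$. If $s\log\Theta\ge1$, then
$$\ell(W)\ge\Big(1-\frac1{s\log\Theta}\Big)I(x)-\frac{G(x)}s.$$

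The main step shows that almost none of the clipped profile can be learned.

**Proposition 1.** For $\varepsilon_0\in(0,1)$ there are $C_0,N_0$, depending only on $\kappa,\eta,\varepsilon_0$, such that the following holds under Assumption 1. If $N\ge N_0$, $d\le N^{1-\eta}$ and $C_0\max(1,d/L)\le K\le N$, then $G(p^K)\le\varepsilon_0I(p^K)$ for every $W$.

The difficulty is that $K$ is much smaller than $d$, and Remarks 1 shows that $d/2$ tokens can be fitted exactly. We must prove that the lighter tokens prevent this. The next lemma does so by comparing the profile with a self-similar random cascade. Adding fresh tokens to the cascade cannot raise its expected Bayesian log-evidence, whereas a good fit would raise it.

**Lemma 2.** Under Assumption 1, for $8\le K\le N$,
$$G(p^K)\le16\log(4/\kappa)\,\frac{d}{K}\,T(K).$$

This proves Proposition 1 when $I(p^K)$ is of order $T(K)L$. Otherwise the clipped profile consists of spikes of small total mass over a diffuse part. We treat these separately.

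**Lemma 3.** For $k\le n\le N$ and $v,s>0$,
$$G(vU_k+sU_n)\le(v+s)\log\frac Nn+\frac{dv^2}{2ks}.$$

**Lemma 4.** If $d\le N^{1-\eta}$ and all entries of $y$ lie in $[N^{-1-\eta/16},N^{-1+\eta/8}]$, then $G(y)\le C_\eta N^{-\eta/2}I(y)$.

For the upper bounds, we take $W$ Gaussian and interpolate the logits of the heavy tokens. Write $D(b\|a)=b\log(b/a)-b+a$.

**Lemma 5.** Let $1\le k<d$, $a,v>0$ and $b\in\mathbb R_+^N$, with $b_i=0$ for $i>k$. Then
$$\Delta_d(p)\le\sum_iD(p_i\|ae^{b_i})+v\sum_{i>k}p_i+L\;\mathbb P\Big(\chi^2_{d-k+1}<\frac1{2v}\sum_{i\le k}(b_i+v)^2\Big).$$

### 3.2 Polynomially Many Contexts

A shuffled language has at least $N!$ contexts. Far fewer give the same lower bound.

**Proposition 2.** In the setting of Theorem 1, suppose that $I(p^K)\ge N^{-B}$ for a constant $B>0$, and that $N$ is large in terms of $\kappa,\eta,B$. Take $n\ge N^{B+3}$ equally likely contexts with independent uniform rankings. With probability at least $1-e^{-N}$, every sequence encoder of dimension $d$ has error at least $\frac c4I(p^K)$.

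The condition on $I(p^K)$ holds in every row of Corollary 1, so contexts of bounded length suffice there.

## 4 EXACT CONSTANTS FOR NOISY LOOK-UP TABLES

**Theorem 2.** Fix $\tau\in(0,1)$ and let $N\to\infty$. Let $d$ and the profile $p=\tau u+w$, with $w\ge0$, depend on $N$. Put $t=\tau L/d$ and $\bar w=w\wedge t$. Assume that

- (i) $L|\bar w|\to0$ (vanishing error);
- (ii) $\sum_i\bar w_i\log(1/\bar w_i)=o(L|\bar w|)$ (sparsity, which forces $d=N^{o(1)}$).

Then
$$\Delta_d(p)=(1+o(1))\,L\sum_i\Big(\bar w_i-\frac{\bar w_i^2}{2t}\Big).$$
The same holds for the optimal error on the shuffled language.

The asymptotically optimal encoder gives a token of weight $w_i$ a fraction $\min(1,w_i/t)$ of its ideal logit, and ignores tokens with $w_i\ll t$.

**Corollary 2.** Fix $\tau\in(0,1)$ and let $d=N^{o(1)}$. If $kL^2=o(d)$, then
$$\Delta_d\big((1-\tau)U_k+\tau u\big)\sim\frac{\tau kL^2}{2d}.$$
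If $\alpha>1$ is fixed and $L^{(2\alpha-1)/(\alpha-1)}=o(d)$, then
$$\Delta_d\big((1-\tau)z^\alpha+\tau u\big)\sim\frac{\alpha^2}{(\alpha-1)(2\alpha-1)}\Big(\frac{1-\tau}{\zeta(\alpha)}\Big)^{1/\alpha}L\Big(\frac{\tau L}d\Big)^{1-1/\alpha}.$$

## 5 RELATED WORK

**Comparison with the previous bound**: Dana et al. (2025) show that the encoder error can be positive when $d<N-1$, without a rate. On the table $(1-\tau)U_1+\tau u$ with $\tau$ fixed, their Theorem 2 gives an upper bound that stays of order $\log N$ as $d$ grows. Corollary 1 shows that the true order is $\log^2N/d$, and Corollary 2 gives the constant in its range. We do not use their results on attention layers.

**The softmax bottleneck**: Yang et al. (2018) identify the rank obstruction. Ganea et al. (2019) express the optimal cross-entropy as a maximum-entropy problem, which underlies fact (F2) below. Godey and Artzi (2026) show that dimension 2 suffices for the top token and its probability. Zucchet, Lee and Linderman (2026) bound how many distributions with small support a model can store. Izzo (2026) estimates the bottleneck numerically by fitting low-rank logits. The scale $d/\log N$ is familiar from compressed sensing (Donoho, 2006).

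**Scaling laws**: Liu, Liu and Gore (2025) explain a $1/d$ law by interference between embeddings, using experiments and a toy model with squared loss. Corollary 2 proves a law of this form for cross-entropy, against all embeddings. Cabannes, Dohmatob and Bietti (2024) treat deterministic associations with Zipfian inputs, and Enoch and Dohmatob (2026) treat a linear bigram model with random features. Our power law sits inside each next-token distribution, and the unembedding is optimized.

**Origin of the tools**: The change of variables in Lemma 2 is the shrinking argument used for universal portfolios by Blum and Kalai (1999). Lemma 4 rests on the row reweighting of Cohen et al. (2015). Lemma 3 and Theorem 2 use an auxiliary coupling inequality, Lemma 6. Zou, Chen, Özgür and Wang (2026) prove a closely related Gaussian extremal inequality for self-couplings, in the framework of Bai, Wu and Özgür (2020). We prove the form we need and claim no priority for it.

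## 6 CONCLUSION

For profiles with a polynomial tail and $d\le N^{1-\eta}$, the worst-case cost of width $d$ is, up to constants, the information in the profile clipped at $K=\max(1,d/\log N)$. Random rankings attain this cost. A language whose rankings share structure can be easier, and for such a language only our upper bounds apply. The leading constant for a Zipf law without noise remains open.

## A PROOFS

We use the following elementary facts.

- **(F1)** The functions $g,G,I$ are convex and positively homogeneous, hence subadditive. Also $0\le g(x)\le I(x)\le|x|L$. Adding the constant vectors to $V$ does not change $g$.
- **(F2)** Call $x,y\ge0$ *equivalent* if $|x|=|y|$ and $W^Tx=W^Ty$. In that case $g(x)=g(y)\le I(y)$.
- **(F3)** If $y$ majorizes $x$, then $x$ is an average of permutations of $y$, so $G(x)\le G(y)$.
- **(F4)** $I(x)=\sum_iD(x_i\|\,|x|/N)=\min_a\sum_iD(x_i\|a)$.
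- **(F5)** $D(b\|a)$ is at least each of $b(\log\frac ba-1)$, $\frac{(a-b)^2}{2\max(a,b)}$ and $\frac12\min(a,b)\log^2\frac ba$. It is at most each of $\frac{(b-a)^2}a$ and $(b-a)\log\frac ba$.

### A.1 Lemma 1

Fix a ranking and index the tokens by rank. Let $q$ be any distribution with logits in $V$. Put $T=|x|$, and define $P=Np/T$, $X=Nx/T=P\wedge\Theta$ and $Q=Nq/T$. Note that $0<s\le1$. Testing $g$ on $z=s\log Q$ and using $\log r\le r-1$,
$$g(\sigma x)\ge\frac TN\sum_i\big[sX_i\log Q_i-Q_i^s+1\big].$$

If $P_i\le\Theta$, then $Q_i^s-1\le s(Q_i-1)$ shows that the bracket is at least $sD(X_i\|1)-sD(P_i\|Q_i)$.

If $P_i>\Theta$, we use $P_i^s\le(N/T)^s=\Theta$, which gives $Q_i^s\le\Theta(1-s+sQ_i/P_i)$. The bracket is then at least
$$s\Theta\log P_i-\Theta-s\frac\Theta{P_i}D(P_i\|Q_i)\ \ge\ s\Big(1-\frac1{s\log\Theta}\Big)D(\Theta\|1)-sD(P_i\|Q_i),$$
because $D(\Theta\|1)\le\Theta\log\Theta$.

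Summing over $i$ gives
$$g(\sigma x)\ge s\Big(1-\frac1{s\log\Theta}\Big)I(x)-s\,\mathrm{KL}(\sigma p\|q).$$
Optimize over $q$ and average over $\sigma$. ∎

### A.2 Lemma 2

Put $\gamma=\kappa/4$ and $k=\lfloor K/8\rfloor\ge K/16$. We may project $V$ onto the zero-sum vectors and assume that $V\ne0$. Let $M(z)_j=z_j-\log(\frac1N\sum_le^{z_l})$. Each $M(z)_j$ is concave in $z$, and $\frac1N\sum_je^{M(z)_j}=1$. For $y$ with positive entries, define
$$Z(y)=\log\int_Ve^{\langle y,M(z)\rangle}\,dz.$$

*Three properties of $Z$.* First, $Z$ is convex, by Hölder's inequality.

Second, let $Y_0$ be a sum of $k$ unit masses at independent uniform tokens. Then $\mathbb Ee^{Z(y+Y_0)}=e^{Z(y)}$, so Jensen's inequality gives
$$\mathbb EZ(y+Y_0)\le Z(y).\tag{2}$$

Third, for $z^*\in V$, substitute $z=(1-\gamma)z^*+\gamma z'$. Concavity gives $Z(y)\ge d\log\gamma+(1-\gamma)\langle y,M(z^*)\rangle+Z(\gamma y)$. Taking the supremum over $z^*$,
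$$(1-\gamma)g(y)\le Z(y)-Z(\gamma y)+d\log(1/\gamma).\tag{3}$$

*The cascade.* Let $Y=\sum_{j\ge0}(\gamma/2)^jY_j$, where $Y_j$ is a sum of $2^jk$ unit masses at uniform tokens, all independent. Then $|Y|=k/(1-\gamma)$. Splitting each level $j\ge1$ in half gives
$$Y=Y_0+\gamma\,\frac{Y'+Y''}2,$$
where $Y'$ and $Y''$ are copies of $Y$ independent of $Y_0$. By (2) and convexity,
$$\mathbb EZ(Y)\le\mathbb EZ\Big(\gamma\frac{Y'+Y''}2\Big)\le\mathbb EZ(\gamma Y).$$

These expectations are finite. Indeed, $\mathrm{osc}(z)=\max z-\min z$ is a norm on $V$, and
$$-|y|\,\mathrm{osc}(z)\le\langle y,M(z)\rangle\le|y|L-\mathrm{osc}(z)\min_jy_j.$$
So at fixed mass, $|Z(y)|$ is at most a constant plus $d\,|\log\min_jy_j|$. The smallest entry of $Y$ is at least $(\gamma/2)^J$, where $J$ is the first level containing every token, and $\mathbb EJ<\infty$.

Take expectations in (3). The probability vector $\hat Y=(1-\gamma)Y/k$ has exchangeable entries, so
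$$\mathbb E\,G(\hat Y)=\mathbb E\,g(\hat Y)\le\frac dk\log\frac1\gamma.$$
By (F3), it remains to show that $\hat Y$ always majorizes $x=p^K/T(K)$.

*Majorization.* Let $n\le K/2$. The $n$ largest entries of $\hat Y$ sum to at least $(1-\gamma)\min(n/k,1)\ge n/K$. Those of $x$ sum to at most $n/K$.

Let $n>K/2$, and choose $j\ge1$ with $2^{j-2}K<n\le2^{j-1}K$. Levels $0,\dots,j-1$ use fewer than $2^jk<n/2$ tokens. The other tokens number at least $N-n/2$ and have total mass at most $\gamma^j$. Hence the $N-n$ smallest entries of $\hat Y$ sum to at most $2\gamma^j(1-n/N)$.

Now put $K'=\min(2^jK,N)$. Since $p^K\ge p^{K'}$, inequality (1) gives
$$\sum_{i>n}x_i\ge\frac{T(K')}{T(K)}\Big(1-\frac n{K'}\Big)\ge\frac{\kappa^j}2\Big(1-\frac nN\Big)\ge2\gamma^j\Big(1-\frac nN\Big).\qquad∎$$

### A.3 Lemma 3

We first prove the auxiliary coupling inequality.

**Lemma 6.** Let $\mu$ be a distribution on a finite set $\Omega$, let $a:\Omega\to\mathbb R^d$ and let $0\le\rho<1$. There is a coupling $Q$ of $\mu$ with itself such that
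$$\mathbb E_Q[a(\omega')\mid\omega]=\rho\,a(\omega)+(1-\rho)\,\mathbb E_\mu a,\qquad\mathrm{KL}(Q\|\mu\otimes\mu)\le-\frac d2\log(1-\rho^2).$$
In particular, for $\rho=v/(v+s)$,
$$(v+s)\,\mathrm{KL}(Q\|\mu\otimes\mu)\le\frac{dv^2}{2s}.\tag{4}$$

*Proof.* Assume that $\mu$ has full support and $\mathbb E_\mu a=0$. By the minimax theorem, it suffices to find, for each $\theta:\Omega\to\mathbb R^d$, a coupling with
$$\mathrm{KL}(Q\|\mu\otimes\mu)+\rho\sum_i\mu_i\langle\theta_i,a_i\rangle-\sum_{ij}Q_{ij}\langle\theta_i,a_j\rangle\le-\frac d2\log(1-\rho^2).\tag{5}$$
The symmetric part of the matrix $(\langle\theta_i,a_j\rangle)$ is $H_0=P_0-R_0$. Here $P_0$ and $R_0$ are the Gram matrices of $(\theta+a)/2$ and $(\theta-a)/2$. For a distribution $\nu$, a nonnegative vector $\beta$ and a symmetric matrix $H$, define
$$F_\rho(\nu,\beta,H)=\rho\sum_i\nu_iH_{ii}+(1-\rho)\nu^TH\nu-2\sum_i\nu_i\log\frac{\nu_i}{\beta_i}-\log\sum_{ij}\beta_i\beta_je^{H_{ij}}.$$
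This is invariant under scaling $\beta$. If $\beta$ maximizes it, then stationarity shows that the symmetric distribution $Q_{ij}\propto\beta_i\beta_je^{H_{ij}}$ has marginals $\nu$. For $\nu=\mu$ and $H=H_0$, the left side of (5) at this $Q$ equals $F_\rho$.

Let $f(\rho)$ be the maximum of $F_\rho$ over distributions $\nu,\beta$ and matrices $H=P-R_0$ with $0\preceq P\preceq P_0$. It is attained, by compactness and upper semicontinuity. The function $f$ is convex and Lipschitz, and $f(0)\le0$ by Gibbs' variational inequality. Wherever $f$ is differentiable,
$$f'(\rho)=\sum_i\nu_iH_{ii}-\nu^TH\nu$$
at any maximizer. This is the trace, on the mean-zero functions in $L^2(\nu)$, of the quadratic form $b(\phi)=\sum_{ij}\nu_i\nu_j\phi_i\phi_jH_{ij}$.

Fix a maximizer, and let $\mathcal E=\{r-\mathbb E_\nu r:r\in\mathrm{range}(P)\}$. This space has dimension at most $d$. On mean-zero functions orthogonal to $\mathcal E$, the contribution of $P$ vanishes, so $b\le0$ there. Take $\phi=r-\mathbb E_\nu r\in\mathcal E$ with $\mathbb E_\nu\phi^2=1$, and make two variations.

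Replacing $P$ by $P-\epsilon rr^T$ is admissible for small $\epsilon>0$. The first-order condition is $\sum Q_{ij}\phi_i\phi_j\le\rho$.

Next, replace $\nu$ by $\nu(1+\epsilon\phi)$ and $\beta$ by $\beta(1+\lambda\epsilon\phi)$. The coefficient of $\epsilon^2$ in $F_\rho$ must be nonpositive:
$$(1-\rho)b(\phi)-(1-\lambda)^2-\lambda^2\sum Q_{ij}\phi_i\phi_j\le0.$$
With $\lambda=1/(1+\rho)$, the two conditions give $b(\phi)\le\rho/(1-\rho^2)$.

Thus $f'(\rho)\le d\rho/(1-\rho^2)$, and integrating proves (5). Inequality (4) follows from $-\log(1-\rho^2)\le\rho^2/(1-\rho)$. ∎

*Proof of Lemma 3.* Write $U_R$ for the uniform distribution on a set $R$. Condition on $R=\sigma([n])$. Then $\omega=\sigma([k])$ has the uniform law $\mu$ on $k$-subsets of $R$. Apply Lemma 6 with $a(\omega)=W^TU_\omega$ and $\rho=v/(v+s)$, and set $q_\omega=\mathbb E_Q[U_{\omega'}\mid\omega]$. The vector $(v+s)q_\omega$ is equivalent to $vU_\omega+sU_R$.

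For every $z\in\mathbb R^R$, the inequalities of Gibbs and Maclaurin give
$$k\langle q_\omega,z\rangle-\mathrm{KL}(Q(\cdot|\omega)\|\mu)\le\log\mathbb E_{\omega'\sim\mu}\prod_{j\in\omega'}e^{z_j}\le k\log\Big(\frac1n\sum_{j\in R}e^{z_j}\Big).$$
Optimizing over $z$ yields $\mathrm{KL}(q_\omega\|U_R)\le\frac1k\mathrm{KL}(Q(\cdot|\omega)\|\mu)$. Since $I(q_\omega)=\log(N/n)+\mathrm{KL}(q_\omega\|U_R)$, the lemma follows from (F2) and (4). ∎

### A.4 Lemma 4

We use Lemma 1 of Cohen et al. (2015). For a matrix $X$ with $m$ columns and any $\gamma>0$, there is a diagonal matrix $\Lambda$ with entries in $[0,1]$, at most $m/\gamma$ of which differ from 1, such that the orthogonal projection $\Pi$ onto the column space of $\Lambda X$ has $\Pi_{jj}\le\gamma$ for all $j$.

Apply it to $X=[W,\mathbf 1]$ with $\gamma=N^{-\eta/2}$. The set $J=\{j:\Lambda_{jj}\ne1\}$ has $|J|/N\le2N^{-\eta/2}$. Put $b_0=N^{-1-\eta/16}$, $h=N^{-1+\eta/8}$ and $\bar y=|y|/N$. Let $v=\sigma y-\bar y\mathbf 1$, and let $v^0$ be $v$ with its entries in $J$ set to zero. Define
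$$r=\Lambda\Pi v^0,\qquad y'=\sigma y-v^0+r.$$
Then $X^Tr=(\Lambda X)^Tv^0=X^Tv^0$. If $\|r\|_\infty\le b_0$, the vector $y'$ is therefore nonnegative and equivalent to $\sigma y$.

Each $r_j$ has the form $\sum_lc_lv_l$, with fixed coefficients satisfying $\sum_lc_l^2\le\Pi_{jj}$. It has mean zero and variance at most $\Pi_{jj}\|v\|_2^2/(N-1)$. By (F5), $\|v\|_2^2\le2hI(y)$, so
$$\mathbb E\|r\|_2^2\le\frac{2h(d+1)}{N-1}I(y).$$

Reveal the entries $v_l$ in order of decreasing $|c_l|$. Swapping entry $l$ with a later entry changes $r_j$ by at most $2|c_l|h$, and this bounds the martingale increments. By Azuma's inequality,
$$\mathbb P(\|r\|_\infty>b_0)\le2N\exp\Big(-\frac{b_0^2}{8h^2\gamma}\Big)=2N\exp\big(-N^{\eta/8}/8\big).$$
On this event we use $g(\sigma y)\le I(y)$.

For $a,b\ge b_0\ge|e|$, (F5) gives
$$D(b+e\|a)=D(b\|a)+e\log\frac ba+D(b+e\|b)\le2D(b\|a)+\frac{3e^2}{2b_0}.$$
So when $\|r\|_\infty\le b_0$,
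$$g(\sigma y)\le I(y')\le2\sum_{j\in J}D((\sigma y)_j\|\bar y)+\frac{3\|r\|_2^2}{2b_0}.$$
The right side has expectation at most $\big(4N^{-\eta/2}+O(N^{-13\eta/16})\big)I(y)$. ∎

### A.5 Proposition 1

Let $x=p^K/T(K)$ and $I=I(x)$. Put $\varepsilon=\varepsilon_0/28$, and fix $\delta>0$ with $224\,\delta/\eta\le\varepsilon_0/4$ and $2A\delta\le\eta/32$.

If $I\ge\delta L$, then Lemma 2 gives $G(x)\le16\log(4/\kappa)L/C_0\le\varepsilon_0I$ for large $C_0$. So suppose that $I<\delta L$. By (F4) and (F5), for $a>1$,
$$\sum_{i:\,x_i>e^a/N}x_i\le\frac I{a-1}.\tag{6}$$

*The smallest entry.* Take $a=2I+2$, $t'=T(K)e^a/N$ and $K'=N/(2e^a)\ge1$. By (6), $|p\wedge t'|\ge T(K)/2=K't'$. Hence $t'\le t(K')$ and $T(K')\ge T(K)/2$. By (1), for large $N$,
$$Nx_N=\frac{T(N)}{T(K)}\ge\frac\kappa2(2e^a)^{-A}\ge2N^{-\eta/16}.\tag{7}$$

*The decomposition.* Let $h=N^{-1+\eta/8}$. By (6), the mass $m=|(x-h)_+|$ satisfies
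$$m\le\frac{16I}{\eta L}\le\frac{16\delta}\eta.$$
Choose $\lambda$ with $|x\wedge\lambda|=\varepsilon$. Then $\lambda\le h$, since $1-m>\varepsilon$. Write $x=x'+y$, where
$$x'=(x-h)_++\tfrac12(x\wedge\lambda),\qquad y=x\wedge h-\tfrac12(x\wedge\lambda).$$

*The diffuse part.* By (7), Lemma 4 applies to $y$. We have $y_i=f(x_i)$, where $0\le f'\le1$, $f(r)\ge r/2$ on $[0,h]$, and $f$ is constant beyond $h$. Therefore
$$D(f(b)\|f(a))=\int_a^b\frac{f(b)-f(r)}{f(r)}f'(r)\,dr\le2\int_a^b\frac{b-r}r\,dr=2D(b\|a).$$
With $a=1/N$, (F4) gives $I(y)\le2I$. Hence $G(y)\le\varepsilon_0I/4$ for large $N$.

*The spikes.* Let $n_*=\#\{i:x_i\ge\lambda\}\ge1$. We claim that $\log(N/n_*)\le14I$.

- If $n_*\ge N/2$, then $\lambda\le\varepsilon/n_*\le1/(2N)$. So $I\ge(1-n_*/N)D(\frac12\|1)$, while $\log(N/n_*)\le2(1-n_*/N)$.
- If $n_*<N/2$, we use that the first $n_*$ entries have mass at least $3/4$. Pinsker's inequality gives $I\ge1/8$, and data processing gives $I\ge\frac34\log(N/n_*)-\log2$.

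The claim follows in both cases.

Since $x$ is nonincreasing, there are nonnegative coefficients with
$$(x-h)_+=\sum_{k\le n_*}v_kU_k,\qquad x\wedge\lambda=\varepsilon\sum_{n\ge n_*}\beta_nU_n.$$
They satisfy $\sum v_k=m$, $\sum v_k/k\le x_1\le1/K$ and $\sum\beta_n=1$. If $m>0$, then
$$x'=\sum_{n,k}\beta_n\Big(v_kU_k+\frac{\varepsilon v_k}{2m}U_n\Big),$$
so subadditivity and Lemma 3 give
$$G(x')\le\Big(m+\frac\varepsilon2\Big)\log\frac N{n_*}+\frac{dm}{\varepsilon K}\le\Big(\frac{224\delta}\eta+7\varepsilon+\frac{16}{\eta\varepsilon C_0}\Big)I.$$
If $m=0$, the same bound follows from $G(U_n)\le\log(N/n)$. For large $C_0$ it is at most $3\varepsilon_0I/4$. Finally, $G(x)\le G(x')+G(y)\le\varepsilon_0I$. ∎

### A.6 Lemma 5

Let the rows of $W$ be independent standard Gaussian vectors. Fix a context and index the tokens by rank. Let $\theta$ be the minimum-norm solution of $\langle\theta,W_i\rangle=b_i+v$ for $i\le k$. By the usual law of an inverse Wishart quadratic form, $\|\theta\|^2$ is distributed as $\sum_{i\le k}(b_i+v)^2/\chi^2_{d-k+1}$.

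If $\|\theta\|^2>2v$, encode the context by $0$, which costs at most $L$. Otherwise encode it by $\theta$. The prediction is then proportional to $q_i=a\exp(\langle\theta,W_i\rangle-v)$, and its error is at most $\sum_iD(p_i\|q_i)$.

For $i\le k$ we have $q_i=ae^{b_i}$. For $i>k$, conditionally on $\theta$, we have $\mathbb E\log q_i=\log a-v$ and $\mathbb Eq_i\le a$. Hence $\mathbb ED(p_i\|q_i)\le D(p_i\|a)+vp_i$.

The stated bound thus holds in expectation over $W$ for each context. Averaging over contexts shows that, for each language, some $W$ attains it. ∎

### A.7 Theorem 1

Here $C$ denotes constants depending only on $\kappa$ and $\eta$. By (1), for large $N$, we have $\log(N/T(K'))\le C_1L$ for all $K'$, where $C_1=A+2$.

*Changing $K$ by a constant factor.* Let $n(t)=\#\{i:p_i>t\}$. For almost every $t\in(0,1)$,
$$\frac d{dt}I(p\wedge t)=n(t)\log\frac{Nt}{|p\wedge t|}\in[0,n(t)L].$$
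Let $1\le K'\le N/4$ and $t'=t(2K')$. Then $t(K')\le2t'/\kappa$ and $t(4K')\le t'/2$. Integrating gives
$$0\le I(p^{K'})-I(p^{2K'})\le\frac2\kappa\,n(t')t'L,\qquad I(p^{2K'})\ge\frac12n(t')t'\log\frac N{4K'}.$$
So in the range $K'\le N^{1-\eta/2}$, multiplying $K'$ by a constant changes $I(p^{K'})$ by at most a constant factor.

*Lower bound.* Take $C_0$ from Proposition 1 with $\varepsilon_0=\eta/(8C_1)$, and put $K_1=C_0K$. Apply Lemma 1 at $t=t(K_1)$. For large $N$ we have $\Theta=N/K_1\ge N^{\eta/2}$, so $s\ge\eta/(2C_1)$ and $s\log\Theta\ge2$. Every $W$ therefore satisfies
$$\ell(W)\ge\Big(\frac12-\frac14\Big)I(p^{K_1})\ge c\,I(p^K).$$

*Upper bound.* Put $K_0=d/(8C_1L)$. If $K_0<1$, then $K$ is bounded, and uniform prediction has error $I(p^1)\le CI(p^K)$.

Otherwise let $t=t(K_0)$, $T=T(K_0)$ and $k=n(t)\le K_0$. If $k=0$, uniform prediction has error $I(p^{K_0})$. If $k\ge1$, put $B=\log(N/T)\le C_1L$ and apply Lemma 5 with
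$$a=T/N,\qquad b_i=\log(p_i/a)\in[0,B]\quad(i\le k),\qquad v=8kB^2/d\le B.$$
The three terms of the lemma are bounded as follows.

- The first is at most $I(p^{K_0})$, by (F4).
- The second is at most $Tv\le C_1ktL$.
- In the third, the threshold is at most $d/4$ and $d-k+1\ge d/2$, so the term is at most $Le^{-d/32}$. This is at most $CktL$, because $t\ge\kappa d^{-A-1}$.

Finally, $I(p^{K_0})\ge kt(\log(N/K_0)-1)\ge\eta ktL/2$ by (F5). Hence $\Delta_d(p)\le CI(p^{K_0})\le CI(p^K)$. ∎

### A.8 Theorem 2

Write $m=|\bar w|$. The claimed value lies between $Lm/2$ and $Lm$, so errors $o(Lm)$ are negligible. Since $m\to0$ and $|w|=1-\tau$, eventually $w_1>t$ and $t\le m$. In particular $d\to\infty$. Condition (ii) gives $\log(1/t)=o(L)$.

*Upper bound.* Fix $\varepsilon\in(0,1)$, and let $k=\#\{i:w_i>\varepsilon t\}$. Then $1\le k\le m/(\varepsilon t)=o(d)$. Apply Lemma 5 with
$$a=\frac\tau N,\qquad b_i=\frac{\bar w_i}t\log\frac{p_i}a\quad(i\le k),\qquad v=(1+\varepsilon)\frac{L^2}{2dt^2}\sum_{i\le k}\bar w_i^2.$$
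We have $v=O(Lm)=o(1)$ and $\log(p_i/a)\le(1+o(1))L$. The threshold in the third term is thus at most $(1+o(1))d/(1+\varepsilon)$. That term is at most $Le^{-c_\varepsilon d}=o(Lm)$.

The second term is at most $(\tau+m)v\le(1+\varepsilon+o(1))L\sum\bar w_i^2/(2t)$.

For $i\le k$, convexity in $b_i$ gives $D(p_i\|ae^{b_i})\le(1-\bar w_i/t)D(p_i\|a)$. For all $i$, (F5) gives $D(p_i\|a)\le(1+o(1))Lw_i$. So the first term is at most
$$\frac{1+o(1)}{1-\varepsilon}\,L\sum_i\bar w_i\Big(1-\frac{\bar w_i}t\Big).$$
Add the three terms and let $\varepsilon\to0$.

*Lower bound.* Apply Lemma 1 at level $t+\tau/N$, so that $x=\tau u+\bar w$. Then $\Theta=N^{1-o(1)}$ and $s\to1$. By (ii),
$$I(x)\ge\sum_i\bar w_i\log(N\bar w_i)-m=(1-o(1))Lm.$$
Since $d/\tau=L/t$, it remains to prove that, uniformly in $W$,
$$G(x)\le\frac d{2\tau}\sum_i\bar w_i^2+o(Lm).\tag{8}$$

We absorb the spikes one at a time into a background vector $\nu$, starting from $\nu=\tau u$. We track $\Phi(\nu)=\sum_jD(\nu_j\|\tau/N)$, which is at least $I(\nu)$. Fix $\delta\in(0,1)$.

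At step $i\le\sqrt N$, let $\mu_0$ equal $\min(\nu/\tau,u)$ outside $\{\sigma(1),\dots,\sigma(i-1)\}$, and $0$ on that set. The conditional law of $\sigma(i)$ dominates $\mu_0$. If $|\mu_0|\ge1-\delta$, we can therefore declare the step *good* with conditional probability $|\mu_0|$, in such a way that $\sigma(i)$ has law $\mu=\mu_0/|\mu_0|$ given that the step is good. In all other cases, and for all $i>\sqrt N$, we set the spike aside.

At a good step, put $v=\bar w_i$ and $s'=\tau|\mu_0|$, so that $s'\mu\le\nu$. Take $Q$ from Lemma 6, with $a(j)=W_j$ and $\rho=v/(v+s')$. Update the background to
$$\nu^+=\nu-s'\mu+(v+s')\,Q(\cdot\mid\sigma(i)).$$
This vector is equivalent to $\nu$ plus the spike. Its conditional mean is $\nu'=\nu+v\mu$. Since $D$ is jointly convex and homogeneous, (4) gives
$$\mathbb E\Phi(\nu^+)-\Phi(\nu')=\mathbb E\sum_jD(\nu_j^+\|\nu_j')\le(v+s')\,\mathrm{KL}(Q\|\mu\otimes\mu)\le\frac{dv^2}{2\tau(1-\delta)}.$$
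We also have $\mu\le u/(1-\delta)$ and $|\nu'|\le1$. Convexity of $\Phi$ and Jensen's inequality then give
$$\Phi(\nu')-\Phi(\nu)\le v\sum_j\mu_j\log\frac{N\nu_j'}\tau\le v\log\frac1{\tau(1-\delta)}.$$
Summing over the steps, at every stage
$$\mathbb E\Phi(\nu)\le\frac d{2\tau(1-\delta)}\sum_i\bar w_i^2+O(m).\tag{9}$$
The right side is $O(Lm)$, which tends to $0$ by (i).

By (F5) and the Cauchy–Schwarz inequality, $1-|\mu_0|\le N^{-1/2}+\sqrt{2\Phi(\nu)/\tau}$. By Markov's inequality, each step is therefore good with probability at least $1-\delta-o(1)$, uniformly in $i$. The spikes with $i>\sqrt N$ have $\bar w_i\le N^{-1/2}$, so their total mass is $o(m)$ by (ii). The expected mass set aside is thus at most $(\delta+o(1))m$.

By (F1) and (F2), the final background satisfies $G(x)\le\mathbb E\Phi(\nu)+(\delta+o(1))Lm$. Combining this with (9) and letting $\delta\to0$ proves (8). ∎

### A.9 Other results and proofs

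*Proposition 2.* For a subspace $\tilde V$ containing $\mathbf 1$, of dimension at most $d+1$, let $e(\tilde V,\sigma)\in[0,L]$ be the best error on $\sigma p$ with logits in $\tilde V$. By A.7, its mean over $\sigma$ is at least $cI(p^K)$.

A prediction $q$ with error at most $L$ has $\|\log q\|_\infty\le2L/p_N$, and $p_N\ge\kappa N^{-A-1}$ by (1). The error is 2-Lipschitz in the logits for the maximum norm. So $e(\tilde V,\sigma)$ is $N^{O(1)}$-Lipschitz in the orthogonal projection onto $\tilde V$. A net of $\exp(O(N^2L))$ such subspaces therefore approximates $e$ within $cN^{-B}/4$.

For each subspace in the net, Chernoff's inequality shows that the average over the $n$ contexts falls below $cI(p^K)/2$ with probability at most $\exp(-cN^3/(8L))$. A union bound finishes the proof. ∎

*Corollary 1.* Here $K=d/L$, and at most $K$ tokens are clipped. By (F1) and (F5), whenever $p\ge\tau u$,
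$$\sum_ip_i^K\Big(\log\frac{Np^K_i}{T(K)}-1\Big)_+\le I(p^K)\le L\,|p^K-\tau u|.\tag{10}$$

For $\alpha<1$, $Np_N$ is bounded below, so Assumption 1 holds. We have $I(p^K)\le I(p)=O(1)$. The ranks beyond $N/4$ are not clipped, and they give $I(p^K)=\Omega(1)$ by (F4).

For $\alpha=1$, summation gives $T(K')\asymp(1+\log(N/K'))/L$, so Assumption 1 holds. The ranks between $N^{1-\eta}$ and $N^{1-\eta/2}$ contribute $\Omega(L)$ to the left side of (10).

For $\alpha>1$ and $0\le\tau\le1/2$, we have $|p\wedge t|\asymp\tau+t^{1-1/\alpha}$ on $[p_N,1]$. Hence $t(K')\asymp\tau/K'+K'^{-\alpha}$, and Assumption 1 holds. At $t=t(K)$, there are $\Omega(t^{-1/\alpha})$ tokens of weight $\Omega(t)$, and $|p^K-\tau u|=O(t^{1-1/\alpha})$. Both sides of (10) thus have order $Lt^{1-1/\alpha}$.

In the last row, $T(K')\in[\tau,1]$ for all $K'$. Both sides of (10) have order $Lk\min(1/k,1/K)$. ∎

*Corollary 2.* In the first case, $\bar w$ has $k$ entries equal to $t$ and no other nonzero entry, so Theorem 2 gives $Lkt/2$.

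In the second case, $|\bar w|\asymp t^{1-1/\alpha}$ and $\sum\bar w_i\log(1/\bar w_i)=O(|\bar w|\log(1/t))$, so (i) and (ii) hold. Moreover,
$$\sum_i\Big(\bar w_i-\frac{\bar w_i^2}{2t}\Big)=\int_0^t\#\{i:w_i>r\}\Big(1-\frac rt\Big)dr\sim\Big(\frac{1-\tau}{\zeta(\alpha)}\Big)^{1/\alpha}\frac{\alpha^2\,t^{1-1/\alpha}}{(\alpha-1)(2\alpha-1)}.\qquad∎$$
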